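# Critical Learning Economies and the Limits of State-Observation Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state-observation sampling (SOS) filter of Calvet and Czellar (2011) converges at each fixed date at a polynomial rate in the number of particles $N$. We show that this rate can collapse on long samples. We study data generated by stationary two-state learning economies with a Gaussian signal and a smooth, monotone data function observed without error. Such an economy is *critical* when a certain Lyapunov exponent vanishes. In a critical economy, SOS with a Student kernel can be tuned to estimate the log-likelihood of $T$ observations with vanishing error if and only if $\ln N/\sqrt T\to\infty$. Uniformly in time, its mean squared error in tracking beliefs decays no faster than $1/\ln N$. Over small smooth neighborhoods of the economy, the tracking bound extends to every method that accesses the model only by simulation, and the likelihood bound to every such method with a normalized output. A Lucas tree economy with conventional parameter values is critical.

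## 1 Introduction

Learning models explain prices by beliefs that the econometrician does not observe. To take such a model to the data, one must recover these beliefs and evaluate the likelihood, often on many thousands of observations. How many simulations does this require?

Calvet and Czellar (2011, "CC") propose the SOS filter, which simulates state-observation pairs and weights them by their proximity to the data. For scalar observations and a fixed history, their Theorem 4 bounds the mean squared error by a multiple of $N^{-4/5}$, whatever the state space. The multiple is defined recursively and may grow quickly with the date.

Later work on approximate Bayesian computation controls the effect of the horizon under strong regularity conditions (Jasra, Singh, Martin, and McCoy, 2012; Dean, Singh, Jasra, and Peters, 2014). For instance, Ehrlich, Jasra, and Kantas (2012) bound the log-likelihood bias at bandwidth $h$ by $CTh$, when the observation density is Lipschitz and the model densities are bounded above and below. Lower bounds on the number of particles that are logarithmic in the horizon, or nearly so, are obtained for particular classes of filters by Gerber (2025) and Golowich et al. (2026). One might therefore expect an ergodic learning economy with a one-dimensional belief to require a number of particles polynomial in $T$.

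The present paper shows that it need not. We work with two-state economies in which a smooth, monotone data function is observed without error, and we obtain three results.

First, we determine the log-likelihood error of SOS path by path. The log-sensitivity of the current belief to the initial belief, holding the data fixed, behaves like a random walk. With a Student kernel, a small bandwidth $h$ and enough particles, the error is the total depth of the valleys of this walk in excess of $\ln(1/h)$, up to logarithmic adjustments. When the walk has no drift and $\ln T\ll\ln(1/h)\ll\sqrt T$, the error is asymptotic to
$$\frac{\omega^2\,T}{2\ln(1/h)},$$
where $\omega^2$ is the variance of the walk per period.

Second, the loss is not specific to SOS. Near a critical economy, no simulation method tracks beliefs uniformly in time with worst-case mean squared error $o(1/\ln N)$. No simulation method with a normalized output estimates the likelihood accurately unless $\ln N/\sqrt T\to\infty$. SOS attains both orders, the first in time average for a tail probability.

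Third, we exhibit critical economies. One has independent states and satisfies the hypotheses of CC's convergence theorem. Another is an equilibrium asset pricing model.

Several ingredients have antecedents. Lyapunov exponents govern the invertibility of nonlinear moving averages (Chan and Tong, 2010). Dawson, Grebogi, Sauer, and Yorke (1994) and Sauer, Grebogi, and Yorke (1997) observe that exponents fluctuating about zero obstruct the shadowing of noisy orbits. Tikhomirov (2014) reduces a linear shadowing problem with a nonzero exponent to the ruin of a random walk. Our valley functional is a variant of truncated variation, whose Brownian asymptotics are known (Łochowski and Miłoś, 2013). Fine-scale perturbations are a standard device in minimax theory (Stone, 1980). Our contribution is the likelihood formula and the resulting limits on simulation-based inference.

Section 2 defines the economies, and Section 3 analyzes SOS. Section 4 gives the general lower bound, and Section 5 the examples. Section 6 concludes. Proofs are in the appendix.

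## 2 Two-State Learning Economies

### 2.1 Information Structure

The state of nature $M_t\in\{1,2\}$ is a Markov chain with transition probabilities $a_{i,j}>0$. The agent observes a signal $x_t\sim\mathcal N(\mu_{M_t},\sigma^2)$, where $\mu_1>\mu_2$, and assigns probability $\Pi_t$ to state 1. Let
$$\bar\pi=a_{1,1}\pi+a_{2,1}(1-\pi),\qquad \phi(\pi)=\ln\frac{\bar\pi}{1-\bar\pi},\qquad \zeta=\frac{\sigma^2}{\mu_1-\mu_2},\qquad \bar\mu=\frac{\mu_1+\mu_2}2 .$$
By Bayes' rule, the log-odds $z_t=\ln[\Pi_t/(1-\Pi_t)]$ satisfy $z_t=\phi(\Pi_{t-1})+(x_t-\bar\mu)/\zeta$. The state $s_t=(M_t,\Pi_t)$ starts from its stationary law, under which $\mathbb P(M_0=1|\Pi_0)=\Pi_0$.

The econometrician observes $R_T=(r_1,\dots,r_T)$, where
$$r_t=x_t+u(\Pi_t)-v(\Pi_{t-1}).$$
This is the form of the stock return in equation (4.6) of CC. Define
$$A(z)=\bar\mu+\zeta z+u\big((1+e^{-z})^{-1}\big),\qquad B(\pi)=v(\pi)+\zeta\phi(\pi).$$
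We maintain the following hypothesis.

**Assumption 1 (Regularity).** *The functions $u$ and $v$ are infinitely differentiable on $[0,1]$, $\inf A'>0$, and neither $v'$ nor $B'$ vanishes on $[0,1]$.*

Let $y_t=A(z_t)$, and define $F$ by $F(y_t)=B(\Pi_t)$. The function $F$ is bounded and strictly monotone, and
$$r_t=y_t-F(y_{t-1}).\tag{2.1}$$

Probabilities and expectations are taken over both the data and the simulations. The letters $c$ and $C$ denote positive constants that do not depend on $T$, $N$ or the bandwidth. They can be chosen uniformly over nearby economies, with $u$ and $v$ compared in the $C^2$ norm. We assume throughout that $T\ge C$.

### 2.2 The Sensitivity Walk

Let
$$\xi(y)=\ln|F'(y)|,\qquad S_t=\sum_{i=0}^{t-1}\xi(y_i),\qquad S_T^*=\max_{0\le t\le T}S_t .$$
By (2.1), $e^{S_t}=|\partial y_t/\partial y_0|$ when the data are held fixed. We call the economy **critical** if the Lyapunov exponent $\lambda=\mathbb E\,\xi(y_0)$ is zero.

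A *marked partition* is a sequence of dates
$$0=\tau_0\le k_0<\tau_1\le k_1<\dots<\tau_m\le k_m\le T,\qquad m\ge0.$$
The *cuts* $\tau_1,\dots,\tau_m$ split $\{0,\dots,T\}$ into blocks. Block $j$ begins at $\tau_j$ and contains the *anchor* $k_j$. For $\ell\ge0$, let
$$U(\ell)=\max\Big\{\sum_{j=0}^m(S_{k_j}-S_{\tau_j})-m\ell\Big\},\qquad V(\ell)=U(\ell)-S_T^*,\tag{2.2}$$
where the maximum is over marked partitions. The function $V$ is nonnegative and nonincreasing. It is positive exactly when the walk has a valley deeper than $\ell$, that is, dates $i<j<k$ with $\min(S_i,S_k)-S_j>\ell$.

**Proposition 2 (Valleys).** *There is a martingale $Z_t$ with $Z_0=0$ and stationary increments of variance $\omega^2>0$ such that $|S_t-\lambda t-Z_t|\le C$. In a critical economy:*

*(i) $\mathbb E\,U(\ell)\le CT/\ell$ for $C\le\ell\le\sqrt T$;*

*(ii) if $\ln T\le\ell=o(\sqrt T)$, then $V(\ell)=[1+o_P(1)]\,\omega^2T/(2\ell)$;*

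*(iii) if $\ell/\sqrt T\to a\in(0,\infty)$, then $V(\ell)/\sqrt T$ converges in law to $\mathcal V(a)$, the same functional of a Brownian motion on $[0,1]$ with variance $\omega^2$. Moreover, $\mathbb P[\mathcal V(a)>0]>0$.*

## 3 Accuracy of the SOS Filter

### 3.1 Definition

SOS starts with $N$ independent draws from the stationary law. At date $t$, it simulates a pair $(\tilde s_t^{(n)},\tilde r_t^{(n)})$ from each particle. It then resamples multinomially with weights $p_t^{(n)}\propto K_h(r_t-\tilde r_t^{(n)})$, where $K_h(x)=K(x/h)/h$ and $K$ is a probability density. Its likelihood estimate is
$$\hat L(R_T)=\prod_{t=1}^T\frac1N\sum_{n=1}^NK_h(r_t-\tilde r_t^{(n)}).$$
We denote the true likelihood by $L$, and write $\mathcal L=\ln L(R_T)$ and $\hat{\mathcal L}=\ln\hat L(R_T)$. A *Student kernel* is a density $K(x)\propto(1+x^2)^{-\kappa/2}$ with $\kappa>3$. It satisfies CC's kernel assumption.

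### 3.2 The Likelihood Error

**Theorem 3 (Likelihood Error).** *Let $K$ be a Student kernel and $\ell=\ln(1/h)$. If $\ell\ge C\ln T$ and $N\ge T^2h^{-3\kappa}$, then with probability at least $1-C/\sqrt T$,*
$$V(\ell+C\ln T)-C\ln T\;\le\;\mathcal L-\hat{\mathcal L}\;\le\;V(\ell-C\ln T)+C\ln T.$$
*The left inequality holds for every bounded kernel, every $h\le1$ and every $N\ge1$.*

The intuition is as follows. As the walk descends into a valley of depth $d$, the past data locate the belief to within $e^{-d}$. The ascent magnifies these fine digits until they matter for forecasts. A filter that discards digits below $h$ therefore loses $d-\ln(1/h)$ units of log-likelihood.

**Corollary 4 (Particle Requirements).** *Let $K$ be a Student kernel and $h=N^{-\gamma}$, where $0<\gamma<1/(3\kappa)$. In a critical economy, as $T\to\infty$:*

*(i) if $\ln T\ll\ln N\ll\sqrt T$, then $\mathcal L-\hat{\mathcal L}=[1+o_P(1)]\,\dfrac{\omega^2T}{2\gamma\ln N}$;*

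*(ii) if $\ln N/\sqrt T\to a\in(0,\infty)$, then $(\mathcal L-\hat{\mathcal L})/\sqrt T$ converges in law to $\mathcal V(\gamma a)$;*

*(iii) if $\ln N/\sqrt T\to\infty$, then $\mathcal L-\hat{\mathcal L}\to0$ in probability.*

*For any $\lambda$, the error is $O_P(\ln T)$ when $\ln N/\sqrt T\to\infty$, uniformly over nearby economies. In a fixed economy with $\lambda\ne0$, it is $O_P(\ln T)$ once $N$ exceeds a sufficiently large power of $T$.*

The left inequality of Theorem 3 also covers the bandwidth $h=N^{-1/5}$, which is rate-optimal in CC's bound. In regime (i), it gives an error of at least $[1-o_P(1)]\,5\omega^2T/(2\ln N)$ for any bounded kernel.

## 4 A Lower Bound for Simulation Methods

We now ask whether another algorithm can do better. Fix a reference economy, and let the *economy $w$* be obtained by replacing $u$ with $u+w$.

A *simulation method of size $N$* knows the reference economy, observes $R_T$, and makes at most $NT$ calls to a simulator of the actual economy. In each call it chooses a state $s$ and receives a fresh draw of $(s_t,r_t)$ given $s_{t-1}=s$. Calls may depend on all the data and on earlier answers. Computation is unrestricted.

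A likelihood estimate $\hat L\ge0$ is *normalized* if its simulation mean, as a function of $R_T$, integrates to at most one in each economy. Nonnegative unbiased estimates are normalized. So are products of one-step predictive densities, such as the SOS estimate.

Let $\Phi$ be a $C^1$ function on $[0,1]$ with a nonvanishing derivative, such as the belief itself. For an estimate $\hat\Phi_T$, define
$$MSE_T=\mathbb E\big\{\big(\hat\Phi_T-\mathbb E[\Phi(\Pi_T)|R_T]\big)^2\big\}.$$

**Theorem 5 (Limits of Simulation).** *Fix $\Phi$ and an integer $\nu\ge2$, and consider a simulation method of size $N\ge T$. Let $\lambda$ and $V$ refer to the reference economy.*

*(i) There is a smooth $w$ with $\|w\|_{C^\nu}\le C/N$ such that, in the economy $w$,*
$$MSE_T\ \ge\ \frac{c}{\ln N}-C\Big(\frac1{\sqrt T}+|\lambda|\Big).$$

*(ii) If the method returns a normalized likelihood estimate, there is such a $w$ for which, with probability at least $1-C/T$,*
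$$\mathcal L-\hat{\mathcal L}\ \ge\ V(C\ln N)-C\ln T.$$

*(iii) For SOS with a Student kernel and at most $N$ particles, both bounds hold with $w=0$. The bandwidth at each date may be any function of the values simulated so far.*

Take a critical reference economy. By Proposition 2, the likelihood error is at least of order $T/\ln N$ when $\ln N=o(\sqrt T)$. When $\ln N=O(\sqrt T)$, it is at least of order $\sqrt T$ with probability bounded away from zero. The condition $\ln N/\sqrt T\to\infty$ in Corollary 4 is therefore necessary, and no finite degree of smoothness relaxes it.

Part (i) does not require exact criticality. It gives an error of at least $c/\ln N$ whenever $|\lambda|\le c/\ln N$ and $C(\ln N)^2\le T\le N$.

The logarithmic rate is attained. Let $\Psi(\pi)=\mathbb P(r_{t+1}\le-\bar r\,|\,\Pi_t=\pi)$ be the probability of a loss exceeding $\bar r$. Lemma A1 shows that $\Psi$ is an admissible choice of $\Phi$ when $\bar r$ is a large enough constant.

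**Proposition 6 (Attainment).** *Consider a critical economy and the filter of Corollary 4, with $\ln T\ll\ln N\ll\sqrt T$. For $\Phi=\Psi$ and large $T$,*
$$\frac c{\ln N}\le\frac1T\sum_{t=0}^{T-1}MSE_t\le\frac C{\ln N}.$$

## 5 Examples

### 5.1 An Economy with Independent States

**Proposition 7 (Independent States).** *Let $a_{i,j}=1/2$ and $r_t=x_t-b\,\Pi_{t-1}$, where $\ln b=\ln\zeta-\mathbb E\ln[\Pi_0(1-\Pi_0)]$. This economy satisfies Assumption 1 and is critical. It also satisfies Assumption 2 of CC for almost every history, as do the economies $w$ in Theorem 5.*

Here the states $s_t$ are i.i.d., and CC's Theorem 4 applies. With a Student kernel and $h=N^{-1/5}$, it bounds the mean squared error of the estimated belief, given $R_t$, by $C_t(R_t)N^{-4/5}$. Theorem 5(iii), with $\ln N$ a small multiple of $\sqrt t$, shows that any such constants satisfy $\mathbb E\,C_t(R_t)\ge e^{c\sqrt t}$ for large $t$.

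### 5.2 An Asset Pricing Model with Investor Learning

Consider a Lucas tree economy with learning about the growth rate, in the spirit of Veronesi (2000). Consumption equals dividends, and $x_t$ is their log growth. The agent has isoelastic utility with risk aversion $\alpha$ and discount factor $\beta$. The econometrician observes the log return
$$r_t=x_t+\ln[1+Q(\Pi_t)]-\ln Q(\Pi_{t-1}),$$
where $Q$ is the equilibrium price-dividend ratio.

**Proposition 8 (A Critical Lucas Tree).** *Let $a_{1,1}=a_{2,2}=3/4$ and*
$$\mu_1=\frac{9\zeta}{16},\quad\mu_2=0,\quad\sigma=\frac{3\zeta}4,\quad\alpha=1+\frac{\ln(25/23)}{\mu_1},\quad\beta=e^{-(\alpha-1)^2\sigma^2/2}\approx0.994.$$
*Then $Q(\pi)=26-2\pi$. Assumption 1 holds for every $\zeta\in[0.020,0.028]$, and the economy is critical for some $\zeta$ in this interval.*

In annual units, the critical economy has a price-dividend ratio near 25 and consumption volatility between 1.5% and 2.1%. Risk aversion lies between 6.2 and 8.5.

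## 6 Conclusion

Ergodicity, smoothness and a small state space do not make a learning model inexpensive to filter by simulation. In critical two-state economies, accurate likelihood evaluation requires $\ln N$ to grow faster than $\sqrt T$, and SOS meets this requirement exactly.

Our lower bounds concern simulation access. They do not restrict methods that evaluate and invert the data function, such as those developed by Zhumekenov et al. (2026) for linear observation equations. Nor do they cover the multifrequency model estimated by CC. With more than two states, the walk is replaced by a product of random matrices, and we leave that case open.

## Appendix A. Accuracy of the SOS Filter (Sections 2 and 3)

### A.1 Preliminary Results

Given $\Pi_0,x_1,\dots,x_{t-1}$, the variable $z_t$ is a mixture of two normals with a fixed variance. The weights and means depend only on $\Pi_{t-1}$, and the means are bounded. Since $A$ is bi-Lipschitz, $y_t$ is a Markov chain that satisfies Doeblin's condition and has uniformly Gaussian tails. Its transition density $q_1$ and stationary density $q_0$ satisfy
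$$|\nabla\ln q_1(y,y')|+|(\ln q_0)'(y')|\le C(1+|y'|).\tag{A.1}$$
We write $q(\mathbf y)$ for the density of $\mathbf y=(y_0,\dots,y_T)$, and set $Y=\max_t|y_t|$. Then $\mathbb P(Y>\ln T)\le C/T$ and $\mathbb EY\le C\ln T$. Also,
$$e^{\xi(y)}=\pi(1-\pi)\,|B'(\pi)|/A'(z),\tag{A.2}$$
where $\pi$ and $z$ correspond to $y$. Hence $\xi$ is Lipschitz and $\xi(y)\le C-c|y|$.

Let $f_\pi$ be the density of $r_t$ given $\Pi_{t-1}=\pi$, and let KL denote Kullback-Leibler divergence.

**Lemma A1.** *We have $|\partial_r\ln f_\pi(r)|\le C(1+|r|)$ and $\mathrm{KL}(f_\pi\|f_{\pi'})\le C(\pi-\pi')^2$. For a large enough constant $\bar r$, $c\le|\Psi'|\le C$.*

**Proof.** Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Then
$$f_\pi(r)=[\bar\pi\varphi(x-\mu_1)+(1-\bar\pi)\varphi(x-\mu_2)]\,\zeta/A'(z),$$
where $A(z)=r+B(\pi)$ and $x=r+v(\pi)-u((1+e^{-z})^{-1})$. Differentiating in $r$ gives the first bound. Since $\partial_\pi z$ is bounded and $\partial_\pi x=v'(\pi)+O(e^{-|z|})$,
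$$\partial_\pi\ln f_\pi(r)=-v'(\pi)r/\sigma^2+O(1).$$
Thus $|\ln(f_\pi/f_{\pi'})|\le C|\pi-\pi'|(1+|r|)$. By the Gaussian tails, the chi-square divergence, and hence KL, is at most $C(\pi-\pi')^2$. For $r\le-\bar r$, the derivative $\partial_\pi\ln f_\pi(r)$ has constant sign and modulus at least one. Integrating over $r\le-\bar r$ gives the last claim. *Q.E.D.*

### A.2 Proof of Proposition 2

Let $P$ be the transition operator of $y_t$, and let $g=\sum_{n\ge0}P^n(\xi-\lambda)$. Since $P\xi$ is bounded, Doeblin's condition implies that $Pg$ is bounded. Extend the chain to date $-1$, and set
$$\Delta_t=g(y_{t-1})-Pg(y_{t-2}),\qquad Z_t=\Delta_1+\dots+\Delta_t.$$
Then $S_t-\lambda t-Z_t=Pg(y_{-1})-Pg(y_{t-1})$ is bounded.

The $\Delta_t$ are stationary, ergodic martingale differences with uniformly Gaussian conditional tails. Their variance is at least $c$, because $\Delta_t-\xi(y_{t-1})$ is bounded while $\xi(y)\le C-c|y|$. Doob's inequality and the bound $\mathbb E|Z_n|\ge(\mathbb EZ_n^2)^{3/2}(\mathbb EZ_n^4)^{-1/2}$ give
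$$c\sqrt n-|\lambda|n-C\le\mathbb ES_n^*\le C\sqrt n+|\lambda|n.\tag{A.3}$$

Now let $\lambda=0$. Define $D_S(\ell)=\max\sum_j(S_{k_j}-S_{\tau_j}-\ell)$ over possibly empty sequences $0\le\tau_1<k_1<\tau_2<\dots\le T$, and define $D_Z$ likewise. Then
$$D_S(\ell)\le U(\ell)\le D_S(\ell)+\ell,\qquad D_Z(\ell+C)\le D_S(\ell)\le D_Z(\ell-C).$$

Reflect $Z$ in $[0,\ell]$ by setting $X_0=0$ and $X_t=X_{t-1}+\Delta_t-o_t+o_t'$, where $o_t=(X_{t-1}+\Delta_t-\ell)^+$ and $o'_t=(X_{t-1}+\Delta_t)^-$. For $\tau<k$,
$$Z_k-Z_\tau-\ell\le\sum_{\tau<t\le k}o_t.$$
Equality holds when $\tau$ starts an excursion of $X$ from $0$ and $k$ is the last visit to $\ell$ in that excursion. These intervals contain every date with $o_t>0$, so $D_Z(\ell)=\sum_to_t$.

Summing the identity $(X_{t-1}+\Delta_t)^2=X_t^2+2\ell o_t+o_t^2+o_t'^2$ yields
$$2\ell D_Z(\ell)+\sum_t(o_t^2+o_t'^2)+X_T^2=\sum_t\Delta_t^2+2\sum_tX_{t-1}\Delta_t.$$
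Taking expectations gives $\mathbb ED_Z(\ell)\le\omega^2T/(2\ell)$, which proves (i).

In case (ii), the right side is $\omega^2T+o_P(T)+O_P(\ell\sqrt T)$. On the left, $X_T^2\le\ell^2=o(T)$, and
$$\sum_t(o_t^2+o_t'^2)\le\max_t|\Delta_t|\,\big(2D_Z(\ell)+\ell+|Z_T|\big)=O_P(T\sqrt{\ln T}/\ell)=o_P(T).$$
Since $S_T^*=O_P(\sqrt T)=o_P(T/\ell)$, part (ii) follows.

For (iii), a block $j\ge1$ with $S_{k_j}-S_{\tau_j}\le\ell$ can be merged into its predecessor at no loss. The number of remaining blocks is bounded uniformly near any continuous path and positive threshold. The functional (2.2) is therefore jointly continuous in the path and the threshold. The martingale invariance principle (Billingsley, 1968, Theorem 23.1) gives the limit. A Brownian path has a valley deeper than $a$ with positive probability. *Q.E.D.*

### A.3 Bounds on the Likelihood

Let $L_h$ be the density of the data after independent errors with density $K_h$ are added:
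$$L_h(R_T)=\int q(\mathbf y')\prod_{t=1}^TK_h\big(r_t-y_t'+F(y'_{t-1})\big)\,d\mathbf y'.\tag{A.4}$$
For a marked partition, let $G(\mathbf y)=\sum_j(S_{k_j}-S_{\tau_j})$. Consider the map
$$\mathbf y\mapsto\Big((y_{k_j})_{j=0}^m,\ \big(y_t-F(y_{t-1})\big)_{t\notin\{\tau_0,\dots,\tau_m\}}\Big).\tag{A.5}$$
It is injective, since each block can be recovered by moving outward from its anchor. A forward step has unit derivative, and a backward step contributes $|F'(y_{t-1})|$. The absolute Jacobian of (A.5) is thus $e^{G(\mathbf y)}$.

**Lemma A2.** *For a bounded kernel and $h=e^{-\ell}\le1$,*
$$\mathbb E\Big[\frac{L(R_T)\,e^{S_T^*-Y}}{q(\mathbf y)}\Big]\le2(T+1),\qquad\mathbb E\Big[\mathbf 1_{\{Y\le\ln T\}}\frac{L_h(R_T)\,e^{U(\ell+4\ln T)}}{q(\mathbf y)}\Big]\le CT^2.$$

**Proof.** Fix a marked partition with $m$ cuts. Bounding the kernels at the cuts in (A.4) gives $L_h\le(\|K\|_\infty/h)^mL^\circ$, where $L^\circ$ is a probability density of the remaining observations. By the change of variables (A.5),
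$$\mathbb E\Big[\frac{L^\circ\,e^{G(\mathbf y)}}{q(\mathbf y)}\prod_{j=0}^m\frac{e^{-|y_{k_j}|}}2\Big]\le1.$$
When $m=0$, the same inequality holds with $L$ in place of $L^\circ$. Summing it over $k_0$ proves the first claim.

On $\{Y\le\ln T\}$, the product is at least $(2T)^{-m-1}$. There are at most $(T+1)^{2m+1}$ marked partitions with $m$ cuts. The second expectation is therefore at most
$$\sum_{m\ge0}(T+1)^{2m+1}(2T)^{m+1}\|K\|_\infty^mT^{-4m}\le CT^2.\qquad\textit{Q.E.D.}$$

**Lemma A3.** *On every path,*
$$\ln L(R_T)\ge\ln q(\mathbf y)-S_T^*-C(\ln T+Y).$$
*For a Student kernel and $\ell\ge C\ln T$,*
$$\ln L_h(R_T)\ge\ln q(\mathbf y)-U(\ell-C\ln T)-C(\ln T+Y).$$

**Proof.** We begin with the second claim. Let $\epsilon=T^{-3}$ and $\ell'=\ell-5\ln T$, so that $hT^2e^{\ell'}=\epsilon$. Choose a marked partition attaining $U(\ell')$. Optimality implies four properties.

(a) $S_t\le S_{k_j}$ in block $j$. Otherwise, move the anchor.

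(b) $S_t-S_i\le\ell'$ if $t$ is in block $j$ and $\min(t,k_j)<i\le\max(t,k_j)$. Otherwise, add a cut at $i$ and an anchor at $t$.

(c) $S_{\tau_j}\le S_i$ for $j\ge1$ and $k_{j-1}<i\le k_j$. Otherwise, move the cut.

(d) $S_{\tau_j}\le\min(S_{k_{j-1}},S_{k_j})-\ell'$ for $j\ge1$. Otherwise, delete the cut and the lower anchor.

Choose any $y'_{k_j}$ within $\epsilon$ of $y_{k_j}$, and any residuals $|e_t|\le hT$ at the dates $t\notin\{\tau_0,\dots,\tau_m\}$. We solve $y'_t-F(y'_{t-1})=r_t+e_t$ outward from each anchor $k$. Within its block, set
$$b_t=\epsilon\,e^{S_t-S_k}+hT\sum_{\min(t,k)<i\le\max(t,k)}e^{S_t-S_i}.$$
By (a) and (b), $b_t\le2\epsilon$. Moreover,
$$b_t=e^{\xi(y_{t-1})}b_{t-1}+hT\quad(t>k),\qquad b_{t-1}=e^{-\xi(y_{t-1})}(b_t+hT)\quad(t\le k).$$
Since $\xi$ is Lipschitz, $|F'|$ stays within a factor $1+1/T$ of $e^{\xi(y_t)}$ on $[y_t-6\epsilon,y_t+6\epsilon]$. By induction, using the intermediate value theorem for backward steps, the solution exists and satisfies
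$$|y'_t-y_t|\le(1+1/T)^{|t-k|}\,b_t\le3b_t\le6\epsilon.\tag{A.6}$$

At a cut $\tau$, properties (c) and (d) bound both $b_\tau$ and $e^{\xi(y_{\tau-1})}b_{\tau-1}$ by $2hT^2$. The residual at the cut is thus at most $12hT^2$, and its kernel is at least $cT^{-2\kappa}/h$.

By (A.1) and (A.6), replacing $\mathbf y$ with $\mathbf y'$ changes $\ln q$ and $G$ by at most $C(1+Y)/T^2$. We change variables in (A.4) by (A.5) and integrate over the chosen anchors and residuals:
$$L_h(R_T)\ge q(\mathbf y)\,e^{-G(\mathbf y)-C(1+Y)/T^2}\,(2\epsilon)^{m+1}\,(1-C/T^2)^T\,(cT^{-2\kappa}/h)^m.$$
The claim follows because $G(\mathbf y)-m(\ell-C\ln T)\le U(\ell-C\ln T)$.

For the first claim, $L(R_T)=\int q(\mathbf y')\,dy_0'$, where $\mathbf y'$ solves (2.1) forward from $y_0'$. If $|y_0'-y_0|\le\epsilon e^{-S_T^*}$, the forward induction gives $|y'_t-y_t|\le3\epsilon$ for all $t$. Integrating over this interval completes the proof. *Q.E.D.*

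### A.4 Simulation Noise

Let $\mathbb E_h$ refer to the model with added errors. Unbiasedness in the next lemma is classical (Del Moral, 2004), and the variance bound is of the type studied by Cérou, Del Moral, and Guyader (2011).

**Lemma A4.** *Fix $R_t$ and a function $\psi$ of the state with $c\le\psi\le1$. The estimate $\hat L(R_t)\sum_np_t^{(n)}\psi(\tilde s_t^{(n)})$ has mean $L_h(R_t)\,\mathbb E_h[\psi(s_t)|R_t]$. For a Student kernel and $h\le1$, its relative variance is at most $(1+\Gamma/N)^t-1$, where $\Gamma=C[(1+\max_i|r_i|)/h]^{3\kappa}$.*

**Proof.** Let $\mathbb E_s$ average over a pair $(\tilde s,\tilde r)$ simulated from $s$. Set $g_i=K_h(r_i-\tilde r)$, $\psi_t=\psi$ and $\psi_{i-1}(s)=\mathbb E_s[g_i\psi_i(\tilde s)]$. Define
$$\Lambda_0=\mathbb E\,\psi_0(s_0),\qquad\Lambda_i=\hat L(R_{i-1})\,\frac1N\sum_ng_i^{(n)}\psi_i(\tilde s_i^{(n)}).$$
Given the pairs simulated before date $i$, the summands are i.i.d. and $\Lambda_i$ has mean $\Lambda_{i-1}$. This proves the first claim.

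If $g_i\psi_i\le\Gamma\inf\psi_{i-1}$, then $\mathbb E\Lambda_i^2\le(1+\Gamma/N)\,\mathbb E\Lambda_{i-1}^2$. It remains to check this condition. The density $D$ of $\tilde s$ under $s$, relative to its law under $s'$, is at most $Ce^{C|\tilde z|}$. Hence
$$H=\sup_{i,s,s'}\mathbb E_{s'}[D^2/g_i]\le C(1+\max_i|r_i|)^\kappa\,h^{1-\kappa}.$$
The inequalities of Jensen and Cauchy-Schwarz give
$$\inf\psi_{i-1}\ge\frac{\inf\psi_i}H,\qquad\psi_{i-1}(s)\le\frac{\|K\|_\infty}h\,\mathbb E_{s'}[D\psi_i]\le\frac{\|K\|_\infty}h\big[\psi_{i-1}(s')\,H\sup\psi_i\big]^{1/2}.$$
Let $J=H\|K\|_\infty/h$ and $\rho_i=\sup\psi_i/\inf\psi_i$. Then $\rho_{i-1}\le J\rho_i^{1/2}$, so $\rho_i\le\max(J^2,1/c)$. Finally, $g_i\psi_i/\inf\psi_{i-1}\le J\rho_i\le\Gamma$. *Q.E.D.*

### A.5 Proofs of Theorem 3 and Corollary 4

By Lemmas A2 and A3 and Markov's inequality,
$$|\mathcal L-\ln q(\mathbf y)+S_T^*|\le C\ln T$$
with probability at least $1-C/T$. Since $\mathbb E[\hat L(R_T)|\mathbf y]=L_h(R_T)$, Lemma A2 also gives
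$$\hat{\mathcal L}\le\ln q(\mathbf y)-U(\ell+4\ln T)+3\ln T$$
with probability at least $1-C/T$. This proves the left inequality of the theorem.

If $Y\le\ln T$ and $N\ge T^2h^{-3\kappa}$, Lemma A4 gives
$$\mathbb E\big[(\hat L/L_h-1)^2\,\big|\,\mathbf y\big]\le C(\ln T)^{3\kappa}/T.\tag{A.7}$$
The right inequality follows from Chebyshev's inequality and Lemma A3.

Parts (i) and (ii) of the corollary now follow from Proposition 2. In case (iii), with probability tending to one, $Y\le\ln T$ and $S_t-S_i\le\ell'$ for all $i\le t$. On this event, (A.6) holds with a single anchor at date 0 and $y_0'=y_0$. The conditional densities given $y_0$ then satisfy
$$L_h(R_T|y_0)\ge(1-C/T)\,L(R_T|y_0).$$
The total variation distance between $L$ and $L_h$ therefore tends to zero. Hence $L_h(R_T)/L(R_T)\to1$ in probability, and (A.7) proves (iii).

Every valley contains a rise and a fall, and the drift does not contribute positively to both. Its depth is thus at most $2\max_t|Z_t|+C=O_P(\sqrt T)$. If $\lambda\ne0$, the Gaussian tails of the increments give
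$$\mathbb P\big(|Z_k-Z_j|\ge x+|\lambda|(k-j)\big)\le2e^{-c|\lambda|x}.$$
By a union bound, all depths are then at most $C(1+|\lambda|^{-1})\ln T$ with probability tending to one. Under either of the last two hypotheses of the corollary, $V(\ell-C\ln T)=0$ with probability tending to one, and Theorem 3 applies. *Q.E.D.*

## Appendix B. Simulation Methods (Section 4)

### B.1 Exact and Blurred Data

Let $\varepsilon_t$ be i.i.d. and independent of the economy, each distributed as the sum of the sines of three independent uniform angles. Their characteristic function is $O(|t|^{-3/2})$, so their density is bounded. The *blurred data* $R_T^\delta$ have entries $r_t^\delta=r_t+\delta\varepsilon_t$.

**Lemma B1.** *Let $\ell=\ln(1/\delta)\ge C$, and allow estimates to use independent randomization.*

*(i) $\mathbb E\,\mathrm{Var}[\Phi(\Pi_T)|R_T]\le C(T^{-1/2}+|\lambda|)$.*

*(ii) Every estimate $\hat\Phi$ based on $R_T^\delta$ satisfies $\mathbb E[\hat\Phi-\Phi(\Pi_T)]^2\ge c/\ell-C|\lambda|$.*

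*(iii) Every normalized $\hat L$ satisfies $\ln\hat L(R_T^\delta)\le\ln q(\mathbf y)-U(\ell+4\ln T)+4\ln T$ with probability at least $1-C/T$.*

**Proof.** Let $\mathsf H$ denote differential entropy, and let $\bar{\mathsf H}=\mathsf H(y_1|y_0)=\mathsf H(r_1|y_0)$. The map $(y_0,\dots,y_n)\mapsto(y_0,R_n)$ has unit Jacobian, so $\mathsf H(y_0|R_n)=\mathbb E\ln[L(R_n)/q(y_0,\dots,y_n)]$. Lemma A2 with Jensen's inequality, and Lemma A3, give
$$|\mathsf H(y_0|R_n)+\mathbb ES_n^*|\le C\ln n\qquad(n\ge C).\tag{B.1}$$

(i) By stationarity, $i_t=\mathsf H(r_t|R_{t-1})-\bar{\mathsf H}$ is nonincreasing. Its sum over $t\le n$ is $\mathsf H(y_0)-\mathsf H(y_0|R_n)$. Thus (A.3) and (B.1) give $i_{T+1}\le C(T^{-1/2}+|\lambda|)$. By Pinsker's inequality,
$$i_{T+1}=\mathbb E\,\mathrm{KL}\big(f_{\Pi_T}\,\|\,L(\cdot|R_T)\big)\ge2\,\mathbb E\,\mathrm{Var}[\Psi(\Pi_T)|R_T].$$
The claim follows because $\Phi\circ\Psi^{-1}$ is Lipschitz.

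(ii) Divide the dates $0,\dots,T'$ into $m+1$ blocks of $n+1$ dates each. Let $R^\circ$ collect the observations at dates other than the cuts. Adding independent noise does not lower entropy, and conditioning does not raise it. Therefore
$$\mathsf H(R^\delta_{T'})\ge\mathsf H(R^\circ)+m\,\mathsf H(\delta\varepsilon_1)\ge\mathsf H(R^\circ)-m(\ell+C).$$
The map (A.5) with $k_j=\tau_j$ has unit Jacobian, so
$$\mathsf H(R^\circ)=\mathsf H(y_0,\dots,y_{T'})-\mathsf H(y_{\tau_0},\dots,y_{\tau_m}|R^\circ)\ge\mathsf H(y_0)+T'\bar{\mathsf H}-(m+1)\,\mathsf H(y_0|R_n).$$
Let $m\to\infty$. By (A.3) and (B.1), the entropy rate of the blurred data is at least
$$\bar{\mathsf H}+\frac{c\sqrt n-C\ln n-\ell}{n+1}-|\lambda|.$$
Taking $n$ to be a large multiple of $\ell^2$ makes this at least $\bar{\mathsf H}+c/\ell-|\lambda|$.

Now let $\hat\pi\in[0,1]$ minimize $|\Phi(\hat\pi)-\hat\Phi|$. The entropy rate is at most $\mathsf H(r^\delta_{T+1}|R_T^\delta)$. By Gibbs' inequality and Lemma A1,
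$$\mathsf H(r_{T+1}^\delta|R_T^\delta)\le-\mathbb E\ln f_{\hat\pi}(r^\delta_{T+1})\le\bar{\mathsf H}+C\,\mathbb E(\hat\pi-\Pi_T)^2+C\delta.$$
The claim follows because $|\hat\pi-\Pi_T|\le C|\hat\Phi-\Phi(\Pi_T)|$.

(iii) Let $L^\delta$ be the density of $R_T^\delta$. Normalization gives $\hat L(R_T^\delta)\le T\,L^\delta(R_T^\delta)$ with probability at least $1-1/T$. Moreover, $\mathbb E[L^\delta(R_T^\delta)|\mathbf y]$ equals (A.4) with $h=\delta$ and $K$ the density of $\varepsilon_1-\varepsilon_2$. Lemma A2 and Markov's inequality complete the proof. *Q.E.D.*

### B.2 Proof of Theorem 5

We show that a simulation method behaves as if it had received blurred data.

Let $\chi$ be smooth, equal to one on $[-1/2,1/2]$, and supported in $(-1,1)$. With independent uniform angles $\theta_{i,j}\in[0,2\pi)$, define
$$W(x)=\sum_{i=1}^3\sin\Big(\sum_{j\in\mathbb Z}\theta_{i,j}\,\chi(x-j)\Big).$$
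At every $x$, some coefficient $\chi(x-j)$ equals one, so $W(x)$ has the law of $\varepsilon_1$. Values at points at least 2 apart are mutually independent. Let $\eta=N^{-4}$, $\delta=\eta^{\nu+1}$ and $w(\pi)=\delta W(\pi/\eta)$. Then $\|w\|_{C^\nu}\le C\eta$, and the economy $w$ satisfies Assumption 1.

We compare two experiments. In the *actual* one, the data and the simulator come from the same random economy $w$. In the *ideal* one, the data are $R_T^\delta$ and the simulator uses an independent $w$.

To couple them, draw the true beliefs and two independent fields $W$ and $W'$. If $\Pi_1,\dots,\Pi_T$ are $2\eta$-separated, set $\varepsilon_t=W'(\Pi_t/\eta)$. Otherwise, draw the $\varepsilon_t$ afresh. The errors are then i.i.d. and independent of the beliefs and of $W$. The ideal experiment uses these errors, with the field $W$ in the simulator.

The actual experiment uses the angles of $W'$ at the indices $j$ with $|j-\Pi_t/\eta|<1$ for some $1\le t\le T$, and the angles of $W$ elsewhere. This field has the correct law and is independent of the beliefs.

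With common random numbers, the two experiments agree unless a true belief lies within $2\eta$ of another true belief or of a simulated one. Each newly drawn belief has a conditional density bounded by $C$, because its log-odds are a mixture of normals with bounded means and a fixed variance. The probability of disagreement is therefore at most
$$C\eta\,(T^2+NT^2)\le C/N.$$

The perturbation leaves beliefs unchanged. It changes $\lambda$ by $O(\eta)$, and changes $\ln q(\mathbf y)$, $S_T^*$ and $Y$ by $O(T\eta)$.

(i) We may assume that $\hat\Phi_T$ lies in the range of $\Phi$, since projection lowers $MSE_T$. Lemma B1(ii) applies to the ideal experiment, with $\ell=4(\nu+1)\ln N$. By the coupling and averaging, some $w$ satisfies
$$\mathbb E[\hat\Phi_T-\Phi(\Pi_T)]^2\ge c/\ln N-C|\lambda|-C/N.$$
In this economy, the left side equals $MSE_T+\mathbb E\,\mathrm{Var}[\Phi(\Pi_T)|R_T]$. Lemma B1(i), applied in the economy $w$, proves the claim.

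(ii) Lemma A3, applied in the economy $w$, gives $\mathcal L\ge\ln q(\mathbf y)-S_T^*-C\ln T$ when $Y\le\ln T$. Subtract the bound of Lemma B1(iii), which transfers to the actual experiment by the coupling. Averaging over $w$ proves the claim.

(iii) Let $\delta=N^{-6}$, and run SOS in the reference economy on both $R_T$ and $R_T^\delta$. As long as the particles agree, use the same simulated pairs, and hence the same bandwidths.

Pseudo-observations have bounded conditional densities. Except with probability $CNT\sqrt\delta$, every one of them satisfies $|r_t-\tilde r_t^{(n)}|\ge\sqrt\delta$. A Student kernel satisfies $|(\ln K_h)'(x)|\le\kappa/|x|$ for every $h$, so the log-weights of the two runs differ by at most $C\sqrt\delta$. Each resampling draw can then be coupled with failure probability at most $C\sqrt\delta$.

Outside an event of probability $C/N$, the two runs have the same particles, and their log-likelihood estimates differ by at most $CT\sqrt\delta$. The arguments for (i) and (ii) now apply with $w=0$. *Q.E.D.*

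### B.3 Proof of Proposition 6

The lower bound follows from Theorem 5(iii) at the dates $t\ge T/2$.

For the upper bound, let $\ell=\gamma\ln N$. Lemma A3 and Proposition 2(i) give
$$\sum_{t=0}^{T-1}\mathbb E\,\mathrm{KL}\big(f_{\Pi_t}\,\|\,L_h(\cdot|R_t)\big)=\mathbb E\ln\frac{q(\mathbf y)}{q_0(y_0)L_h(R_T)}\le\frac{CT}\ell.$$
The mass that $L_h(\cdot|R_t)$ assigns to $(-\infty,-\bar r]$ is $\bar\Psi_t+O(h)$, where $\bar\Psi_t=\mathbb E_h[\Psi(\Pi_t)|R_t]$. By Pinsker's inequality, the time average of $\mathbb E[\bar\Psi_t-\Psi(\Pi_t)]^2$ is at most $C/\ell$.

Let $I_\Psi$ and $I_1$ be the estimates of Lemma A4 for $\psi=\Psi$ and $\psi=1$, divided by $L_h(R_t)$. The weighted particle mean is $I_\Psi/I_1\in[0,1]$, and
$$|I_\Psi/I_1-\bar\Psi_t|\le|I_\Psi-\bar\Psi_t|+|I_1-1|.$$
Lemma A4 on $\{Y\le\ln T\}$, together with $\mathbb P(Y>\ln T)\le C/T$, bounds the mean square of the left side by $C(\ln T)^{3\kappa}/T=o(1/\ell)$. Resampling adds at most $1/N$. Finally, $MSE_t\le\mathbb E[\hat\Psi_t-\Psi(\Pi_t)]^2$. *Q.E.D.*

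## Appendix C. Examples (Section 5)

### C.1 Proof of Proposition 7

Here $\phi=0$, $A'=\zeta$ and $B'=v'=b$. Assumption 1 holds, and (A.2) gives $\lambda=0$.

For Assumption 2 of CC, it suffices that $f_R(r|s_{t-1},R_{t-1})$ be bounded and that $f_R(r|s_t,R_{t-1})$ have a bounded second derivative in $r$, both uniformly in the state. The first density is $q_0(r+b\Pi_{t-1})$, which is bounded.

Since the states are independent, the second density is $\rho_{t-1}(y_t-r)$, where $\rho_t$ is the density of $b\Pi_t$ given $R_t$. We show by induction that $\rho_t\in C_c^\infty(\mathbb R)$. The density $\rho_0$ is a scaled logit-normal mixture, all of whose derivatives vanish at $0$ and $b$. Given $R_t$, the density of $y_t$ is proportional to $q_0(y)\rho_{t-1}(y-r_t)$, and so belongs to $C_c^\infty(\mathbb R)$. The diffeomorphism $F:\mathbb R\to(0,b)$ carries it to $\rho_t$. The argument is unchanged in the economies $w$. *Q.E.D.*

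### C.2 Proof of Proposition 8

The price-dividend ratio is $Q(\pi)=\pi Q_1+(1-\pi)Q_2$, where
$$Q_i=\sum_ja_{i,j}\,d_j\,(1+Q_j),\qquad d_j=\beta\,e^{(1-\alpha)\mu_j+(1-\alpha)^2\sigma^2/2}.$$
Our parameters give $(d_1,d_2)=(23/25,1)$. The matrix $(a_{i,j}d_j)$ has row sums below one, so prices are finite and the unique solution is $(Q_1,Q_2)=(24,26)$.

With $\vartheta=4\pi(1-\pi)$,
$$A'=\zeta-\frac{\vartheta}{54-4\pi},\qquad-B'=\frac1{13-\pi}-\frac{8\zeta}{3+\vartheta},\qquad e^\xi=\frac{\vartheta\,|B'|}{4A'}.$$
We have $\max_\pi\vartheta/(54-4\pi)<0.02$ and $8(0.028)/3<1/13$, and $v'$ does not vanish. Assumption 1 therefore holds for $\zeta\in[0.020,0.028]$. The law of the beliefs does not depend on $\zeta$, so $\lambda$ is continuous in $\zeta$. We show that it changes sign.

At $\zeta=0.028$, we have $|B'|\le1/12-0.056<0.028$ and $4A'\ge0.032$. Hence $\lambda<0$.

At $\zeta=0.020$, concavity in $\vartheta$ gives
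$$|B'|\ge\frac1{13}-\frac{0.16}{3+\vartheta}\ge0.0369\,\frac{1+\vartheta}2\ge0.0369\sqrt\vartheta.$$
Let $s=3/4$ and $\phi=\phi(\Pi_{t-1})$. Given $\Pi_{t-1}$, the increment $z_t-\phi$ has mean $(s^2/2)\tanh(\phi/2)$ and second moment $s^2+s^4/4$. Since $|\phi|\le|z_{t-1}|/2$, stationarity gives
$$\mathbb Ez^2\le(1+s^2/2)\,\mathbb Ez^2/4+s^2+s^4/4,$$
and so $\mathbb Ez^2<1$.

Because $-\ln\vartheta=2\ln\cosh(z/2)\le z^2/4$, we obtain $\mathbb E\ln\vartheta\ge-1/4$ and $\mathbb E\vartheta\ge e^{-1/4}$. Thus $\mathbb EA'\le0.02-e^{-1/4}/54<0.0056$. By Jensen's inequality,
$$e^\lambda\ge\frac{0.0369\,e^{-3/8}}{4\times0.0056}>1.1.$$
The intermediate value theorem yields a critical $\zeta$. *Q.E.D.*
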